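# A sharp threshold for the number of grids in consistent Minkowski functional tests of complete spatial randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebner, Henze, Klatt and Mecke test complete spatial randomness through the area, perimeter and Euler characteristic of a thresholded count map. They leave open whether such tests are consistent against point processes with dependence. We consider all tests that use these functionals, at arbitrarily many thresholds, on $K$ grids fixed in advance. The null intensity is known. Under the hypothesis, the window holds $\lambda$ points on average and each cell at most $\kappa$, where $1\le\kappa\le\sqrt{\log\lambda}$. We prove that some test of this kind is consistent against every stationary, finitely dependent, simple alternative if and only if
$$\kappa\to\infty\qquad\text{and}\qquad \sqrt\kappa\,\log K\cdot\frac{\log\log\lambda}{\log\lambda}\to\infty .$$
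The lower bound comes from explicit isotropic processes and holds in total variation. The matching test uses only the area.

## 1 Introduction

The analysis of a planar point pattern usually begins with a test of complete spatial randomness (CSR), the hypothesis $H_0$ that the pattern comes from a homogeneous Poisson process. See Fend and Redenbach (2025) for a review. Ebner, Henze, Klatt and Mecke (2018) cut the window into $m^2$ cells, colour a cell black if it holds at least $c$ points, and evaluate the Minkowski functionals of the resulting image. They obtain limit laws under $H_0$ and almost sure limits under inhomogeneous Poisson alternatives. Their last section leaves consistency against dependent alternatives open, and suggests combining thresholds and choosing $m$ and $c$ from the data. We ask how much these modifications can achieve.

Many summaries of a point pattern fail to characterize CSR. Non-Poisson processes with Poisson counts in intervals or convex sets go back to Shepp (see Goldman, 1967), Lee (1968), Szász (1970) and Moran (1976). Baddeley and Silverman (1984) gave an example for the $K$-function, and Bedford and van den Berg (1997) one for the $J$-function on the line. Minkowski functionals detect the Baddeley–Silverman process in simulations (Ebner et al., 2018; Pabst, Klatt and Mecke, 2026). Ferrari et al. (2026) identify non-Poisson processes from a single projection, assuming Palm domination or a nonzero second factorial cumulant. We know of no earlier lower bound for a growing number of grids, and of no Minkowski test known to be consistent against all finitely dependent alternatives.

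Theorem 2.1 provides both, under matching conditions, for cells with at most $\sqrt{\log\lambda}$ expected points. In this range no power of $\log\lambda$ is a sufficient number of grids, even if every threshold is used. On the other hand, $\lambda^{1/\log\log\lambda}$ grids suffice as soon as the cells are allowed to grow, however slowly. No moment, density or isotropy assumption is imposed on the alternatives.

Both bounds are governed by the densest clusters of the pattern. At a very high threshold only these clusters produce black cells. Each value of $m$ places the grid differently over a cluster, so that many grids together reveal the points next to it. With fewer grids, suitable local rearrangements of points are masked by the rest of the pattern.

Some ingredients are classical. The lower bound uses a parity perturbation of the Poisson law, in the spirit of the examples above, and smoothing by embedded fair coins, as in McDonald (1979). The upper bound expands a count in a Fourier series in the position of the grid, as Kendall (1948) did for lattice points. Reading a random pattern near rare landmarks is an idea familiar from scenery reconstruction (Matzinger, 1999).

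Section 2 defines the class of tests and states the main result. Section 3 proves the lower bound. Section 4 shows what the areas reveal about dense clusters, and Section 5 turns this into a test. Section 6 contains comments and open problems.

## 2 Binary images on several grids

We rescale so that $H_0$ is the Poisson process $\mathcal P$ of intensity one, observed in $W=[0,L)^2$ with $L=\sqrt\lambda$. All limits refer to $\lambda\to\infty$, and inequalities are asserted for large $\lambda$. A pattern $\xi$ is identified with its counting measure, and $|U|$ denotes area.

*Grid $m$* consists of the half-open squares of side $h_m=L/m$ with corners in $h_m\mathbb Z^2$. At threshold $c\ge1$, a cell is black if it holds at least $c$ points of $\xi\cap W$. In particular, cells outside $W$ are white. Let $a_{m,c}$ be the number of black cells.

Let $T_m(\xi)$ record, for every $c$ and each of the 15 colourings of a $2\times2$ block that are not entirely white, the number of blocks with that colouring. By the look-up table of Ebner et al. (2018), the area, perimeter and Euler characteristic at every threshold are linear functions of $T_m$.

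A *test with budget $(K,\kappa)$* is a possibly randomized function of $T_M=(T_m)_{m\in M}$, where $M$ is a deterministic set of at most $K$ integers and $\lambda/m^2\le\kappa$ for each $m\in M$. All these objects may depend on $\lambda$.

A point process is *finitely dependent* if, for some $R<\infty$, its restrictions to any two Borel sets at distance greater than $R$ are independent. A family of tests is *universally consistent* if its level has upper limit less than one, and its power tends to one against every stationary, finitely dependent, simple point process whose law differs from that of $\mathcal P$.

Throughout we assume $1\le\kappa\le\sqrt{\log\lambda}$ and put
$$H=\sqrt\kappa,\qquad \ell=\frac{\log\lambda}{\log\log\lambda},\qquad G=\frac{\ell}{H}.$$

**Theorem 2.1.** *For $1\le\kappa\le\sqrt{\log\lambda}$ and $K\ge1$, the following are equivalent.*

*a) There is a universally consistent family of tests with budget $(K,\kappa)$.*

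*b) There is such a family that uses only the areas $a_{m,c}$ and whose level tends to zero.*

*c) $\kappa\to\infty$ and $(\log K)/G\to\infty$.*

Clearly b) implies a). The other implications follow from Theorems 3.1 and 5.3.

We often use that $H^2+\sqrt\ell\log\ell=o(G)$ and $\mathrm e^{O(\ell)}=\lambda^{o(1)}$. Put $q(U,s)=(\mathrm e|U|/s)^s$, which bounds $\mathbb P(\mathcal P(U)\ge s)$ from above. For $1\le|U|\le9H^2$, taking logarithms gives
$$\lambda q(U,s)>\lambda^{1/3}\ \text{ if } s\le\lceil\ell/2\rceil,\qquad \lambda q(U,s)<1\ \text{ if } s\ge\lfloor3\ell\rfloor. \tag{1}$$
The next lemma shows that two different sets are rarely overfull together. Write
$$d(U,U')=\frac{|U\setminus U'|}{|U|}+\frac{|U'\setminus U|}{|U'|}.$$

**Lemma 2.2.** *If $|U|,|U'|\in[1,9H^2]$, $s,s'\in[\ell/2,3\ell]$ and $k\ge0$, then*
$$\mathbb P\big(\mathcal P(U)\ge s-k,\ \mathcal P(U')\ge s'-k\big)\le(3\ell)^k\sqrt{q(U,s)q(U',s')}\;\mathrm e^{-\ell d(U,U')/8}.$$

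**Proof:** Let $f$ equal $a=s/|U|$ on $U$ and $1$ elsewhere, and define $f',a'$ likewise. On the event in question, $\prod_{x\in\mathcal P}\sqrt{f(x)f'(x)}\ge a^{(s-k)/2}a'^{(s'-k)/2}$. The mean of this product is
$$\exp\int(\sqrt{ff'}-1)\le\exp\Big(\frac{s+s'}2-\frac12\int(\sqrt f-\sqrt{f'})^2\Big).$$
Since $a\to\infty$ uniformly, $(\sqrt a-1)^2\ge a/2$, and the same holds for $a'$. The last integral is therefore at least $\ell d(U,U')/4$. Markov's inequality and $a,a'\le3\ell$ finish the proof. $\square$

## 3 Alternatives that few grids cannot detect

**Theorem 3.1.** *For each $\rho\ge1$ there is a stationary, isotropic, finitely dependent, simple point process $\Psi_\rho$ of intensity one which is not Poisson and has the following properties. Let $M$ have budget $(K,\kappa)$, where $1\le\kappa\le\sqrt{\log\lambda}$.*

*a) If $H\le\rho$, then $T_M(\Psi_\rho)$ and $T_M(\mathcal P)$ have the same law.*

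*b) If $\log K\le\rho G/1300$, the total variation distance between these laws tends to zero.*

If condition c) of Theorem 2.1 fails, then a) or b) applies along a subsequence for some $\rho$. Along that subsequence, the power of any test against $\Psi_\rho$ equals its level up to $o(1)$. In this section constants may depend on $\rho$.

**Construction.** Let $k=120$. Take the vertices $z_1,\dots,z_k$ of a regular polygon centred at the origin. Choose its circumradius $r_0$ so large that the vertices are more than $3\rho+2$ apart and no line passes within $\rho+1$ of three of them. Let $B_i$ be the unit disc about $z_i$, and $B$ the disc of radius $r_0+3\rho+1$ about the origin.

Give $x\in B_i$ the sign $+1$ if $|x-z_i|\le2^{-1/2}$, and $-1$ otherwise. The two parts of $B_i$ have equal area. Call a pattern *active* if it has exactly one point in each $B_i$ and no other point in $B$. Let $\psi$ be the product of the $k$ signs for an active pattern, and zero otherwise. Then $1+\psi$ is a probability density with respect to the Poisson law on $B$.

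Take an auxiliary Poisson process of intensity one, and keep the points that have no neighbour within $\operatorname{diam}B$. At each of them place an independently and uniformly rotated copy of $(B,B_1,\dots,B_k)$. Call this arrangement the *frame*. Given the frame, let $\Psi_\rho$ have density $1+\psi$ in each large disc and be Poisson elsewhere, all independently. This process is simple, stationary, isotropic and finitely dependent.

Given the frame, the Mecke formula shows that all product densities of order less than $k$ equal one, because the sign in an unused small disc averages to zero. The product density of order $k$ also equals one, except when its arguments occupy the $k$ small discs of one copy. There it equals $1+\mathrm e^{-|B|}\psi$.

For $x_i\in B_i$ we have $\sum_{i<j}|x_i-x_j|^2\le k\sum_i|x_i|^2$, with equality for the outermost points. Hence the motion invariant condition
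$$\sum_{i<j}|x_i-x_j|^2>k\big((k-1)(r_0+1)^2+(r_0+2^{-1/2})^2\big)$$
holds on a subset of $B_1\times\dots\times B_k$ of positive measure, and it forces all signs to be $-1$. On the tuples in a large ball that satisfy it, the $k$th factorial moment measure of $\Psi_\rho$ exceeds Lebesgue measure. So $\Psi_\rho$ is not Poisson.

**The effect of one point.** Add a point $y\in W$ to a pattern, and suppose that its cell in grid $m$ previously held $c-1$ points. Only the image at threshold $c$ changes. Let $U$ be the union of this *central cell* and those of its eight neighbours that are black at threshold $c$. The increment of $T_m$ depends only on $c$ and on the shape of $U$ around the central cell.

Call $y$ *isolated* if $c=1$ and $U$ is a single cell. Subtracting the increment of an isolated point gives the *reduced increment*, which we regard as a vector in the range space of $T_M$. Its *weight* is $s=c|U|/h_m^2$, and its *rate* is $\lambda q(U,s)$. After the addition, $U$ holds at least $s$ points.

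Given the frame, an *intermediate process* has density $1+\psi$ in some of the large discs and is Poisson elsewhere. Let $\Delta_u$ denote translation by $u$ minus the identity.

**Lemma 3.2.** *Suppose that $H>\rho$ and $\log K=O(G)$. With probability tending to one, the frame has the following property. Let $\xi$ be an intermediate process, $B$ a large disc, and $Z$ the concentric disc whose radius is larger by $3H$. Let $\mathcal L$ be the conditional law of $T_M(\xi\setminus B)$ given $\xi\cap(Z\setminus B)$. If $\eta_1,\dots,\eta_8$ are reduced increments of rate at least $\nu\ge1$, for grids $m\in M$ with $h_m>\rho$, then, uniformly,*
$$\|\Delta_{\eta_1}\cdots\Delta_{\eta_8}\mathcal L\|_1\le K^8\mathrm e^{o(G)}\nu^{-4}.$$

**Proof:** *Step 1: a model for one increment.* Fix one increment $\eta$, with data $m,c,U,s$, and put $h=h_m$. By (1), $s\le3\ell$. Place the central cell at $[0,h)^2$ in an unbounded grid. Let $\zeta$ have $c-1$ points there, $c$ points in each other cell of $U$, and no further points.

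A point in $[3h,4h)\times[0,h)$ is isolated, so moving it to the central cell changes $T_m$ by $\eta$. Put
$$\delta_0=h/\sqrt\ell,\qquad \delta_1=\delta_0/(K\log^2\lambda).$$
Then $\eta$ is the sum of the effects on grid $m$ of three moves, from $C^+=o+[0,\delta_1)^2$ to $C^-=C^+-(\delta_1,0)$, where $o\in\{(h,0),(2h,0),(3h,0)\}$.

Fix $o$, and require $\zeta$ to keep distance $\delta_0$ from it. This retains a proportion at least $(1-\pi/\ell)^{3\ell}$ of the patterns $\zeta$. The moving point is then isolated in every grid of mesh less than $\delta_0/3$.

Let $w_n$ be the effect of the move on the grid of mesh $h/n$. It vanishes for $n>3\sqrt\ell$. For the other $n$ it depends only on $\zeta$ and has $O(\ell^2)$ possible values. So the whole sequence $(w_n)$ is constant on a proportion $\mathrm e^{-o(G)}$ of the patterns $\zeta$. Fix such a set of patterns.

Call the square of side $20H$ centred at $o$ a *site*. It is *successful* if it contains exactly one of these patterns together with one point in $C^+\cup C^-$. Since $h^{2s}/(c!)^{s/c}\ge q(U,s)/(\mathrm e\sqrt c)^9$, the Poisson probability of success is at least
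$$K^{-2}\mathrm e^{-o(G)}\nu/\lambda. \tag{2}$$

*Step 2: separating the grids.* For $1\le j\le3\sqrt\ell$, let $X_j$ consist of the numbers $iL/(jm)$, $0\le i<jm$, that satisfy two conditions:

- $\gcd(i,jm)=1$;
- the distance from $h_{m'}\mathbb Z$ exceeds $\delta_1$ for every $m'\in M$ with $h_{m'}\ge\delta_0/3$ and $jm\nmid m'$.

A proportion at least $1/(1+\log_2(jm))$ of all $i$ satisfy the first condition. For these $i$, the number $im'/(jm)$ is not an integer when $jm\nmid m'$. As $i$ runs through all residues, this number is uniform on a finite subgroup of $\mathbb R/\mathbb Z$. The nonzero elements within $\beta$ of zero form a proportion at most $2\beta$ of any such subgroup. Hence the second condition removes a further proportion at most $6K\delta_1/\delta_0=6/\log^2\lambda$. It follows that $|X_j|$ is at least a constant times $jm/\log\lambda$.

Translate the site so that $o\in X_j\times X_j$ and the site lies in $W$. This translation preserves every grid whose index is a multiple of $jm$. In each other grid of $M$, the moving point is isolated or stays in one cell. The move therefore changes $T_M$ by
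$$u_j=\sum_{n:\ j\mid n,\ nm\in M}w_n .$$
With the Möbius function $\mu$, we have $w_1=\sum_{j\le3\sqrt\ell}\mu(j)u_j$. Thus $\eta$ is a signed sum of at most $9\sqrt\ell$ vectors of the form $u_j$.

*Step 3: fair coins.* For each $(m,j)$ we can select $\lambda\mathrm e^{-o(G)}$ such sites whose mutual distances exceed $\operatorname{diam}B$. Each has no auxiliary point within the radius of $B$ with probability $\mathrm e^{-O(H^2)}$, independently of the others. There are $\lambda^{o(1)}$ pairs $(m,j)$. By Chebyshev's inequality, with probability tending to one, every pair has at least $N=\lambda\mathrm e^{-o(G)}$ selected sites that miss all large discs. Fix such a frame.

Since $\Delta_{u+u'}$ is $\Delta_u$ plus a translate of $\Delta_{u'}$, it suffices to prove the bound for eight vectors $u^{(1)},\dots,u^{(8)}$ of the form in Step 2. A site meets at most four sites of another family. We can thus assign $\lfloor N/40\rfloor$ sites to each vector so that all assigned sites are disjoint and miss $Z$.

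Condition on everything except the location of the moving point in each successful site. Its side, $C^+$ or $C^-$, is then a fair coin. So $T_M(\xi\setminus B)$ is a constant plus $\sum_{i=1}^8\beta_iu^{(i)}$, where the $\beta_i\sim\mathrm{Bin}(N_i,1/2)$ are independent and $N_i$ counts the successes for $u^{(i)}$.

The first difference of $\mathrm{Bin}(N_i,1/2)$ has $\ell^1$-norm at most $2(N_i+1)^{-1/2}$. The $N_i$ are independent and binomial, and $\mathbb E(N_i+1)^{-1/2}\le(\mathbb EN_i)^{-1/2}$. By (2), $\mathbb EN_i\ge K^{-2}\mathrm e^{-o(G)}\nu$. Multiplying the eight bounds proves the lemma. $\square$

**Proof of Theorem 3.1:** Fix the frame, and switch on the densities $1+\psi$ one at a time in the $O(\lambda)$ large discs that meet $W$. For $|F|\le1$, one step changes $\mathbb EF(T_M)$ by $\mathbb E[\psi(\xi)F(T_M(\xi))]$, where $\xi$ is an intermediate process that is Poisson in the current disc $B$.

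Generate an active pattern as follows. Choose $y_i^0$ and $y_i^1$ uniformly in the positive and the negative part of $B_i$, and retain $y_i^{b_i}$ for independent fair bits $b_i$. Then $\psi=(-1)^{\sum b_i}$.

At most eight small discs meet $\partial W$. The point in any other small disc is either unobserved or isolated in all grids with $h_m\le\rho$. If $H\le\rho$, then $T_M$ does not depend on the corresponding bit. This proves a).

For b), assume $H>\rho$ and take a frame as in Lemma 3.2. Condition on activity, on the points $y_i^0,y_i^1$, and on $\xi\cap(Z\setminus B)$. Then $T_M(\xi)=T_M(\xi\setminus B)+v(b)$ for a known function $v$. The colouring of a $2\times2$ block depends only on the bits whose discs meet one of its six grid lines. There are at most twelve such bits, so
$$v(b)=\sum_{|I|\le12}v_I\prod_{i\in I}b_i .$$
Translation by $v(b)-v_\emptyset$ is the operator $\prod_{I\ne\emptyset}(1+\Delta_{v_I}\prod_{i\in I}b_i)$. Expand it and average against $(-1)^{\sum b_i}$. Only families of sets $I$ that cover $\{1,\dots,k\}$ remain.

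For $B_i\subset W$, define a *witness* for $i$ to be a pair $(U,s)$ that arises when $y_i^{b_i}$ is added last. Here $b$ is arbitrary, and the grid $m\in M$ has $h_m>\rho$ and puts $y_i^0,y_i^1$ in different cells. Let $\nu_i$ be the least rate of a witness for $i$, with $\nu_i=\infty$ if there is none. Let $\nu_*$ be the 21st smallest of the $\nu_i$.

At least 92 indices have $\nu_i\ge\nu_*$ and $B_i\cap\partial W=\emptyset$. Flipping such a bit changes $v$ by a signed sum of at most $2K$ reduced increments of rate at least $\nu_*$. If $I$ contains such an index, then $v_I$ is a signed sum of at most $2^{11}$ such changes. Since $92>7\cdot12$, every covering family has at least eight sets $I$ of this kind. Lemma 3.2 bounds the conditional expectation of $\psi F$ in absolute value by
$$K^{16}\mathrm e^{o(G)}\min(1,\nu_*^{-4}). \tag{3}$$

We claim that, for $1\le t\le\lambda^{1/3}$,
$$\mathbb P(\nu_*\le t\mid\text{active})\le K^2\mathrm e^{o(G)}\,\frac t\lambda\,\mathrm e^{-\rho G/72}. \tag{4}$$
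Suppose that 21 indices have witnesses of rate at most $t$, and pick one such witness $(U,s)$. Draw the five vertical and five horizontal lines at the fractions $0,\frac13,\frac12,\frac23,1$ of the bounding rectangle of $U$. One of the 21 centres $z_i$ is farther than $\rho+1$ from all ten lines. Let $(U',s')$ be its witness.

The disc $B_i$ meets a side of the central cell of $U'$, and this side lies on one of the ten corresponding lines for $U'$. Hence some pair of corresponding sides of the two bounding rectangles is at least $\rho$ apart. One of the two sets then has a cell, of side $h>\rho$ say, with area at least $\rho h$ outside the other set. Thus $d(U,U')\ge\rho/(9H)$.

By (1), $s,s'\ge\ell/2$. A weight above $3\ell$ may be replaced by $\lfloor3\ell\rfloor$, and its rate stays at most $t$. This leaves $O(K^2\ell^2)$ choices of $(U,s,U',s')$. Outside $B$, the two sets hold at least $s-k$ and $s'-k$ points. On $Z$, the law of $\xi$ has density at most $2^{O(H^2)}$ with respect to the Poisson law. Lemma 2.2 now gives (4).

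Finally, $\mathbb E\min(1,\nu_*^{-4})=\int_1^\infty4t^{-5}\,\mathbb P(\nu_*\le t)\,dt$. By (3) and (4), the sum over all steps is at most
$$K^{16}\mathrm e^{o(G)}\big(\lambda^{-1/3}+K^2\mathrm e^{-\rho G/72}\big).$$
This tends to zero, because $18/1300<1/72$. $\square$

## 4 Recovering dense clusters from areas

From now on assume condition c) of Theorem 2.1. We may also assume $K\le\mathrm e^\ell$, since replacing $K$ by $\min(K,\mathrm e^\ell)$ preserves c).

Write $X\prec Y$ for $\log X=o(\log Y)$. Choose integers $r\to\infty$ with $\Lambda:=\mathrm e^{rG}\prec K$, which implies $r=o(H)$. Then choose powers of two with
$$\Lambda\prec Q_1\prec Q_2\prec\dots\prec Q_6\prec K .$$
Each of these scales eventually exceeds every fixed power of the preceding one. Put $\delta=1/Q_2$ and $h_*=H/20$.

Let $c$ be the largest integer with $\lambda(h_*-r)^{2c}/c!\ge\Lambda^2$. By (1) and Stirling's formula, $\ell/2\le c\le3\ell$. Maximality and $((h_*+3)/(h_*-r))^{2c}=\mathrm e^{O(rG)}$ give
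$$\lambda q(U,c)\le\Lambda^{O(1)}\quad\text{for squares $U$ of side at most } h_*+3. \tag{5}$$

For $j\in\{1,\dots,Q_2\}$, put
$$h=h_*+j\delta,\qquad m_j=\lfloor L/h\rfloor,\qquad M_j=\{m_j+1,\dots,m_j+Q_6\}.$$
Then $0<h-h_m\le\lambda^{-2/5}$ for $m\in M_j$. From here on, vectors carry the maximum norm, $\|\cdot\|$ is the distance to $\mathbb Z$, and $\omega(x)=\exp(2\pi\mathrm ix)$.

Let $\xi\subset W$ be finite. A square is *heavy* if it holds at least $c$ points, and $y\in\mathbb Z^2$ is *hot* if $y+[0,h_*+2)^2$ is heavy. By a fixed rule, choose a maximal set of hot points $y_1,\dots,y_J$ with mutual distances above $2h_*$. Define the *clusters* and their *frequencies* by
$$\xi_s=\xi\cap(y_s+[-4h_*,4h_*]^2),\qquad\theta_s=-y_s/L .$$
Every heavy square of side at most $h_*+1$ lies in one of the squares defining the clusters.

Call $\xi$ *regular* for $j$ if the following hold.

- **(R1)** $J\le Q_1$.
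- **(R2)** Every integer combination of the coordinates of at most three $\theta_s$, with coefficients bounded by $3Q_3$ and not all zero, has distance at least $1/Q_4$ from $\mathbb Z$.
- **(R3)** Every cluster has fewer than $2c$ points.
- **(R4)** $|x_i-x_i'-\alpha h|\ge\delta$ whenever $x,x'$ belong to one cluster, $i\in\{1,2\}$, and $\alpha\ne0$ is rational with denominator at most $Q_1^7$.

Call $\xi$ *narrow* if any two heavy squares of side $h$ in the same cluster differ by a translation of length at most $h/20$.

By (R2), the points $y_s$ are at distance at least $L/Q_4$ from each other and from $\partial W$. We also use the Erdős–Turán–Koksma inequality (Kuipers and Niederreiter, 1974, Chapter 2). For $v_1,\dots,v_N\in\mathbb T^2=\mathbb R^2/\mathbb Z^2$, it shows that the proportion of the $v_t$ in any rectangle differs from its area by
$$O\Big(\frac1Q+\sum_{0<|n|\le Q}\Big|\frac1N\sum_t\omega(n\cdot v_t)\Big|\Big).$$
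Since $|\sum_{t=1}^N\omega(t\beta)|\le1/(2\|\beta\|)$, condition (R2) implies:

**(E)** Over any $N\ge Q_5$ consecutive integers $m$, the proportion with $m\theta_s$ in a given rectangle of $\mathbb T^2$ equals its area up to $O(1/Q_3)$.

Let $\xi$ be regular and $v\in\mathbb T^2$. At most one cell of the grid with vertices $y_s+h(v+\mathbb Z^2)$ holds $c$ or more points of $\xi_s$. Let $f_s(v)$ be its count, or zero if there is no such cell. The function $f_s$ changes only across the *break lines* $v_i=(x_i-y_{s,i})/h$, $x\in\xi_s$. There are fewer than $2c$ of these in each direction.

Let $\mathcal U=\delta\mathbb Z^2\cap[0,r]^2$ and $S=[0,h)^2$, and let $\sigma$ range over the eight signed permutation matrices. Suppose that $S$ is heavy for $\sigma(\xi-x)$, and let $s$ be the cluster concerned. The *reading* at $(x,\sigma)$ is the array
$$\varphi(u)=f_s\big((x-y_s+\sigma^{-1}u)/h\big),\qquad u\in\mathcal U.$$
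It records the count of the heavy cell as the grid is shifted by $u$. We ignore the null set of $x$ for which a point lies on one of the grid lines involved. Let $\mathcal R_\xi$ be the image, under the reading, of Lebesgue measure in $x$ times counting measure in $\sigma$.

**Proposition 4.1.** *Let $\xi,\xi'$ be regular for $j$, and let $\xi'$ be narrow. If $a_{m,c'}(\xi)=a_{m,c'}(\xi')$ for all $m\in M_j$ and $c'\ge c$, then $\|\mathcal R_\xi-\mathcal R_{\xi'}\|_1=o(1)$, uniformly in $j,\xi,\xi'$.*

**Proof:** Call a quantity *negligible* if it is $O(Q_3^{-a})$ for a fixed $a>0$. Multiplication by a fixed power of $Q_2$ preserves this property. Primes mark the objects belonging to $\xi'$.

*Step 1: comparing frequencies.* Fix $c'\in[c,2c)$ and put $g_s=\mathbf 1\{f_s\ge c'\}$. For $m\in M_j$,
$$a_{m,c'}(\xi)=\sum_sg_s(m\theta_s),$$
unless some $m\theta_s$ is within $\lambda^{-1/3}$ of a break line of $f_s$.

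Replace $g_s$ by its Fejér mean of order $Q_3$. The error is at most one everywhere, and it is $O(Q_3^{-1/2})$ at distance more than $Q_3^{-1/2}$ from the break lines. By (E), this approximates $a_{m_j+t,c'}$ by a sum $\sum_\alpha p_\alpha\omega(t\alpha)$, with mean absolute error at most $Q_3^{-1/3}$ over $1\le t\le N$, for both $N=Q_5$ and $N=Q_6$.

The frequencies $\alpha$ are $0$ and the numbers $n\cdot\theta_s$ with $0<|n|<Q_3$. They are $1/Q_4$-separated modulo one. The coefficients are
$$p_0=\sum_s\hat g_s(0),\qquad p_{n\cdot\theta_s}=\hat g_s(n)\,\omega(m_jn\cdot\theta_s)\prod_{i=1}^2\Big(1-\frac{|n_i|}{Q_3}\Big),$$
and $\sum|p_\alpha|\le Q_3^3$.

Let $\alpha'$ be a frequency for $\xi'$. Average both approximations against $\omega(-t\alpha')$, first with $N=Q_6$ and then with $N=Q_5$. This gives, respectively:

(i) If $|p'_{\alpha'}|>3Q_3^{-1/3}$, some frequency $\alpha$ satisfies $\|\alpha-\alpha'\|\le Q_6^{-1/2}$.

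(ii) If $\|\alpha-\alpha'\|\le Q_6^{-1/3}$, then $|p_\alpha-p'_{\alpha'}|\le3Q_3^{-1/3}$.

Each horizontal or vertical section of $g_s$ has at most $2c$ jumps. Integration by parts in one variable and Parseval's identity in the other give
$$|\hat g_s(n)|\le c/|n|,\qquad\sum_{|n|>N}|\hat g_s(n)|^2=O(c^2/N). \tag{6}$$

*Step 2: matching clusters.* Put $\varepsilon=Q_1^{-2}$. Take $c'=c$ and a cluster $s'$ of $\xi'$ with $|\{f'_{s'}>0\}|\ge\varepsilon$. Abbreviate $\theta'=\theta'_{s'}$ and $g'=g'_{s'}$.

By narrowness, $g'$ is supported in a square of side $1/20$. Hence the coefficients at $\theta_1'$, $\theta_2'$ and $\theta_1'+\theta_2'$ have modulus at least $\varepsilon/2$. By (i), (ii) and (R2), these frequencies lie within $Q_6^{-1/2}$ of nonzero frequencies $n^{(i)}\cdot\theta_{s_i}$, $i=1,2,3$, whose coefficients have modulus at least $\varepsilon/3$. By (6), $|n^{(i)}|\le Q_1^3$.

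The first two of these frequencies add up to the third within $3Q_6^{-1/2}$. So (R2) forces $s_1=s_2=:s$. Let $A$ be the matrix with rows $n^{(1)},n^{(2)}$. Then $\theta'$ is within $Q_6^{-1/2}$ of $A\theta_s$ on $\mathbb T^2$. The matrix $A$ is nonsingular, since a relation between its rows would violate (R2) for $\theta'$.

*Step 3: comparing the functions.* For any $c'$, put
$$w=m_j(\theta'-A\theta_s),\qquad\gamma(v)=g'(Av+w).$$
Let $\bar g$ be the average of the translates of $g_s$ by the finite group $\mathcal N=\{z\in\mathbb T^2:Az=0\}$. This averaging retains exactly the Fourier coefficients on $A^\top\mathbb Z^2$.

For $0<|n|\le Q_3^{1/20}$, statement (ii) gives
$$\hat g_s(A^\top n)=\hat g'(n)\,\omega(n\cdot w)+O(Q_3^{-1/3}).$$
For larger $n$ use (6) and $|A^\top n|\ge|n|/(2Q_1^3)$. It follows that, for some constant $\beta$,
$$\|\bar g-\gamma-\beta\|_2\ \text{ is negligible.} \tag{7}$$

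Let $c'=c$. Then $\gamma$ takes each of the values $0$ and $1$ on a set of measure at least $\varepsilon$. Since $0\le\bar g\le1$, the constant $\beta$ is negligible. As $\gamma$ is an $\mathcal N$-invariant indicator, $\|g_s-\gamma\|_1=\|\bar g-\gamma\|_1$, and this is negligible too.

*Step 4: $A$ is a signed permutation matrix.* Keep $c'=c$, and put $\tau=\delta^2$ and $E=\{v:\gamma(v+\tau e_1)\ne\gamma(v)\}$. Some integer $i\le1/\tau$ has $|i\tau Ae_1|\in[1/4,1/2]$. Translation by $i\tau e_1$ moves the support of $\gamma$ off itself, so
$$|E|\ge2\varepsilon\tau. \tag{8}$$
Let $V$ be the $\tau$-neighbourhood of the vertical break lines of $f_s$. Then $|V|\le4c\tau$, and $|E\setminus V|$ is negligible by Step 3.

Suppose that some $z\in\mathcal N$ has $z_1\ne0$. The denominator of $z_1$ is at most $|\det A|\le Q_1^7$. By (R4), $V$ and $V+z$ are disjoint. Since $E=E+z$, the measure of $E$ is negligible, contrary to (8). Exchanging the coordinates, we conclude that $\mathcal N=\{0\}$, that is, $|\det A|=1$.

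If $v\in E$, then for some row $n$ of $A$ with $n_1\ne0$, the number $n\cdot v$ lies within $\tau Q_1^3$ of one of $2c$ fixed points of $\mathbb R/\mathbb Z$. If every such row also had $n_2\ne0$, integration in $v_2$ would give $|E\cap V|=O(c^2Q_1^3\tau^2)$. This again contradicts (8). So one row has the form $(a,0)$, and by symmetry one has the form $(0,b)$. As $|\det A|=1$, the claim follows.

*Step 5: conclusion.* Now $\bar g=g_s$. For every $c'\ge c$, the functions $g_s$ and $\gamma$ vanish together on a set of measure at least $1/2$. Thus $\beta$ in (7) is negligible for every $c'$. Consequently $f_s(v)=f'_{s'}(Av+w)$ outside a set of negligible measure.

By (R2) for $\xi'$, different clusters $s'$ are matched with different clusters $s$. For the unmatched clusters of $\xi'$, the supports have total measure at most $Q_1\varepsilon=1/Q_1$. Statement (ii) at frequency zero then bounds the corresponding total for $\xi$ by $2/Q_1$.

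For fixed $s$ and $\sigma$, the map $x\mapsto v=(x-y_s)/h$ takes the admissible $x$ bijectively onto $\{f_s>0\}$, up to null sets, and divides measure by $h^2$. Unmatched clusters therefore contribute $O(H^2/Q_1)$ to the two measures. For matched clusters, the map $(v,\sigma)\mapsto(Av+w,\sigma A^{-1})$ preserves measure. It also preserves the reading outside a negligible set, because $|\mathcal U|\le Q_2^3$. Summing over at most $Q_1$ clusters completes the proof. $\square$

## 5 Testing procedure and consistency

We use a heavy square as a landmark and inspect the pattern beyond its upper right corner. For a pattern $\zeta$, let $\zeta^+=(\zeta-(h,h))\cap[0,\infty)^2$. Define two events, neither of which involves $\zeta^+$.

- $\mathcal B$: the pattern has exactly $c$ points in $[r,h)^2$ and no other point in $[0,h+r)^2\setminus[h,h+r)^2$.
- $\mathcal B^*$: for $i=1,2$ and every $t\in\delta\mathbb Z\cap[0,r]$, either $\zeta(S+te_i)=c$, or $t>r/2$ and $\zeta(S+(t-h)e_i)=c$.

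The weaker event $\mathcal B^*$ is needed because, under an alternative, the heavy cell may jump to its neighbour as the grid moves.

Call a reading *flat* if $\varphi(u)=c$ whenever $u_1u_2=0$. A *mark* is a node $u\in\mathcal U\cap[r/2,r)^2$ with
$$\varphi(u)=\varphi(u+\delta e_1)=\varphi(u+\delta e_2)=\varphi(u+\delta e_1+\delta e_2)-1\ge c .$$
A reading is *certified* if it is flat and has three marks, no two of which lie in the same row or column.

**Lemma 5.1.** *Let $\xi$ be regular, let $\varphi$ be its reading at $(x,\sigma)$, and put $\zeta=\sigma(\xi-x)$.*

*a) If $\zeta\in\mathcal B^*$, then $\varphi$ is flat. If $\zeta\in\mathcal B$, then for all $u\in\mathcal U$,*
$$\varphi(u)=c+\zeta^+\big([0,u_1)\times[0,u_2)\big). \tag{9}$$

*b) If $\xi$ is narrow and $\varphi$ is flat, then $\zeta\in\mathcal B$.*

*c) If $\varphi$ is certified, then $\zeta\in\mathcal B^*$, and (9) holds on $\mathcal U\cap[0,r/2]^2$.*

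**Proof:** Part a) follows from the definitions. For the other parts, consider two heavy squares that differ by $\delta e_i$. By (R4) with $\alpha=1$, passing from one to the other cannot both gain and lose a point. Hence, if their counts agree, they contain the same points.

In b), narrowness shows that the heavy cell at a node $te_i$ is $S+te_i$. All these cells contain the same $c$ points, which is the event $\mathcal B$.

In c), any two heavy cells intersect, by (R3). Since they are axis-parallel squares, the finitely many heavy cells at nodes of $\mathcal U$ have a common point $o\in S$. If there is a heavy cell at $u$, its $i$th side is therefore $[u_i,u_i+h)$ when $u_i\le o_i$, and $[u_i-h,u_i)$ otherwise.

One of the three marks $u$ satisfies $o_i\notin[u_i,u_i+\delta)$ for both $i$. Its four heavy cells are translates of one square by $0$, $\delta e_1$, $\delta e_2$ and $\delta e_1+\delta e_2$. The first three contain the same points. So the fourth has a point $x^*$ in its upper right $\delta\times\delta$ corner.

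Suppose that $u_1>o_1$. Then $x_1^*\in[u_1,u_1+\delta)\subset[0,h)$. The heavy cell at $(0,u_2+\delta)$ contains $x^*$, while the one at $(0,u_2)$ does not. These cells differ by $\delta e_2$ and have equal counts, a contradiction. Thus $o_1\ge u_1\ge r/2$, and likewise $o_2\ge r/2$. This gives $\mathcal B^*$. The argument for b), with $r/2$ in place of $r$, then gives (9) on $\mathcal U\cap[0,r/2]^2$. $\square$

For an event $\mathcal E$ determined by the pattern in $(-H,H)^2$, put
$$Y(\mathcal E,\xi)=\sum_\sigma\big|\{x\in[H,L-H]^2:\sigma(\xi-x)\in\mathcal E\}\big| .$$
For a regular pattern, all locations of readings lie in $[H,L-H]^2$. For a fixed finitely dependent process $\Phi$, the indicators at locations more than $3H$ apart are independent. Hence
$$\operatorname{Var}Y(\mathcal E,\Phi)=O(H^2)\,\mathbb EY(\mathcal E,\Phi). \tag{10}$$

Enumerate the finite unions of half-open dyadic squares in $[0,\infty)^2$. Let $\mathcal D$ consist of those among the first $r$ that are unions of squares of the $\delta$-grid in $[0,r/2)^2$. Every fixed union eventually belongs to $\mathcal D$. Put $\mathcal V_D=\{\zeta:\zeta^+(D)=0\}$. Where (9) holds on $[0,r/2]^2$, the reading determines whether $\mathcal V_D$ occurs, for each $D\in\mathcal D$.

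Call a pattern $\xi'$ *typical* for $j$ if it is regular and narrow, $Y(\mathcal B,\xi')\ge\Lambda$, and the pairs $(x,\sigma)$ counted by $Y(\mathcal B,\xi')$ have two further properties:

- a proportion at least $1-1/r$ of them have certified readings;
- for each $D\in\mathcal D$, the proportion at which $\mathcal V_D$ occurs is within $1/r$ of $\mathrm e^{-|D|}$.

**The test.** Choose a grid $m_0$ with $h_{m_0}\in[h_*+2,h_*+3]$, and put $M_0=\{\lceil L/H\rceil+1,\dots,\lceil L/H\rceil+Q_6\}$. Draw $j$ uniformly from $\{1,\dots,Q_2\}$. Accept $H_0$ if and only if the following three conditions hold.

- **(T1)** $a_{m_0,c}\le Q_1^{1/3}$.
- **(T2)** $a_{m,2c}=0$ for all $m\in M_0$.
- **(T3)** Some pattern typical for $j$ has the observed areas $a_{m,c'}$, for all $m\in M_j$ and $c'\ge c$.

Altogether, at most $(Q_2+1)Q_6+1\le K$ grids are involved, each of mesh at most $H$.

**Lemma 5.2.** *Let $\Phi$ be stationary and finitely dependent, and put $p=\mathbb P(\Phi([0,h_*+2)^2)\ge c)$. Along any sequence with $\lambda p\le Q_1^{1/2}$, the probability that (T2) holds but $\Phi\cap W$ is not regular for $j$ tends to zero.*

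**Proof:** Hot points lie in $[-H,L]^2$, and their expected number is $O(\lambda p)$. Markov's inequality gives (R1).

For (R2), fix a nonzero coefficient vector involving $i\le3$ lattice points. Vary one coordinate with a nonzero coefficient while keeping the others fixed. Only $O(L/Q_4+Q_3)=O(L/Q_4)$ of its values violate (R2), so there are $O(\lambda^i/Q_4)$ offending tuples. By finite dependence, a tuple with mutual distances above $2h_*$ consists of hot points with probability at most $p^i$. Summing over the coefficient vectors bounds the failure probability by $O(Q_3^6Q_1^{3/2}/Q_4)=o(1)$.

Given (R2), statement (E) provides for each $s$ some $m\in M_0$ with $m\theta_s\in[1/4,3/4]^2$ modulo one. As $h_m/4>4h_*$, the whole cluster lies in one cell of that grid. So (T2) implies (R3).

The clusters do not depend on $j$. In (R4) only $|\alpha|\le10$ matters, which leaves $O(Q_1^{14})$ rationals. Given (R1) and (R3), there are $O(c^2Q_1)$ pairs of points. Each pair and rational excludes $O(Q_1^7)$ values of $j$. The total is $o(Q_2)$. $\square$

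**Theorem 5.3.** *Suppose that $\kappa\le\sqrt{\log\lambda}$, $\kappa\to\infty$ and $(\log K)/G\to\infty$. The acceptance probability of the test tends to one under $H_0$. It tends to zero under every other stationary, finitely dependent, simple point process.*

**Proof:** *The hypothesis.* By (5) and Markov's inequality, (T1) holds with probability tending to one. The choice of $c$ gives $H^{2c}/c!=\lambda^{-1+o(1)}$. Hence (T2) fails with probability at most
$$Q_6\lambda H^{4c}/(2c)!\le Q_6\lambda(H^{2c}/c!)^2=\lambda^{-1+o(1)}.$$
By (5) and Lemma 5.2, the pattern is regular with probability tending to one.

If it is not narrow, there are two hot points at a distance between $h/20-1$ and $H$. Their squares $U,U'$ satisfy $d(U,U')\ge1/20$. By Lemma 2.2 and (5), this has probability at most $\Lambda^{O(1)}\mathrm e^{-\ell/160}=o(1)$.

Next,
$$\mathbb EY(\mathcal B,\mathcal P)\ge\lambda\,\mathrm e^{-H^2}(h_*-r)^{2c}/c!\ge\Lambda^{3/2}.$$
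Given $\mathcal B$, the pattern $\zeta^+$ is Poisson. The array (9) is certified if $\zeta^+$ has at least three points in $[r/2,r)^2$ and no two of its points in $[0,r)^2$ share a row or column of the $\delta$-grid. This fails with probability $O(\mathrm e^{-r^2/5}+r^3\delta)=o(1/r)$.

Apply (10) and Chebyshev's inequality to the at most $r+2$ events in the definition of a typical pattern. The total failure probability is $O(r^3H^2\Lambda^{-3/2})=o(1)$. So the observed pattern is itself typical with probability tending to one, and then (T3) holds.

*Alternatives.* Let $\Phi$ be stationary and simple, with dependence range $R$. Suppose that its acceptance probability stays bounded away from zero along a sequence. We show that $\Phi$ has the law of $\mathcal P$.

If $\lambda p>Q_1^{1/2}$ along a subsequence, then $\mathbb Ea_{m_0,c}\ge Q_1^{1/2}/H^2$, while $\operatorname{Var}a_{m_0,c}\le9\,\mathbb Ea_{m_0,c}$. Then (T1) would fail with probability tending to one. Therefore Lemma 5.2 applies. We can fix $j=j(\lambda)$ such that, with probability bounded away from zero, $\xi=\Phi\cap W$ is regular and satisfies (T3).

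On this event, apply Proposition 4.1 with the typical pattern $\xi'$ from (T3). By Lemma 5.1 a) and b), the flat readings of $\xi'$ have mass $Y(\mathcal B,\xi')\ge\Lambda$. So the flat readings of $\xi$ have mass at least $\Lambda-o(1)$, and all but a proportion $O(1/r)$ of them are certified. For $\xi$, a certified reading implies $\mathcal B^*$, and $\mathcal B^*$ implies a flat reading. A certified reading also determines $\mathcal V_D$. Hence
$$Y(\mathcal B^*,\Phi)\ge\Lambda/2,\qquad\frac{Y(\mathcal B^*\cap\mathcal V_D,\Phi)}{Y(\mathcal B^*,\Phi)}=\mathrm e^{-|D|}+O(1/r),\quad D\in\mathcal D. \tag{11}$$

Since (11) has probability bounded away from zero, $\mathbb EY(\mathcal B^*,\Phi)/H^2\to\infty$. By (10), numerator and denominator in (11) differ from their means by $o_{\mathbb P}(\mathbb EY(\mathcal B^*,\Phi))$. The ratio of the means therefore tends to $\mathrm e^{-|D|}$ for every fixed $D$.

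If $D\subset[R+1,\infty)^2$, the events $\mathcal B^*$ and $\mathcal V_D$ are independent under $\sigma\Phi$. Put $v_\sigma(D)=\mathbb P((\sigma\Phi)(D)=0)$. By stationarity, the ratio of the means is the average of the $v_\sigma(D)$ with weights proportional to $\mathbb P(\sigma\Phi\in\mathcal B^*)$. Pass to a subsequence along which these weights converge to a probability vector $(\pi_\sigma)$. Then
$$\sum_\sigma\pi_\sigma v_\sigma(D)=\mathrm e^{-|D|}.$$
By stationarity, this identity extends to all finite unions of dyadic squares.

Apply it to the union of $D$ and a distant dyadic translate of $D$. Finite dependence gives $\sum_\sigma\pi_\sigma v_\sigma(D)^2=\mathrm e^{-2|D|}$. So $v_\sigma(D)$ has variance zero under $\pi$, and $v_\sigma(D)=\mathrm e^{-|D|}$ whenever $\pi_\sigma>0$.

By the theorem of Rényi and Mönch, the law of a simple point process is determined by its void probabilities on finite unions of dyadic squares (Daley and Vere-Jones, 2008, Section 9.2). Hence $\sigma\Phi$, and with it $\Phi$, has the law of $\mathcal P$. $\square$

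A majority vote over $j$ removes the randomization and at most doubles each error probability. This completes the proof of Theorem 2.1.

## 6 Further comments and conclusions

In the limiting regime of Ebner et al. (2018), where $\lambda/m^2$ converges, the single process $\Psi_1$ defeats all their statistics, whatever the limit. It also defeats maxima and sums over thresholds, and all linear combinations of the functionals. The same is true of any rule that uses these functionals to choose among $(\log\lambda)^{O(1)}$ prescribed grids with $\lambda/m^2\le\sqrt{\log\lambda}$. In this range, perimeter and Euler characteristic do not lower the budget needed for universal consistency, although they can improve power in finite samples.

The test of Section 5 serves to show that the lower bound is sharp. It relies on extremely rare clusters and is not proposed for data of realistic size. Its consistency is pointwise in the alternative. The lower bound does not cover rules that choose $m$ by inspecting the raw point locations, since these use more than the images provide.

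Two questions remain open.

- We have not determined the number of grids needed when $\kappa$ grows faster than $\sqrt{\log\lambda}$. In particular, we do not know whether a power of $\log\lambda$ suffices for much larger cells.
- The upper bound uses exact independence between a rare cluster and a region at bounded distance from it. It would be interesting to know which quantitative mixing conditions can replace finite dependence.

## References

Baddeley, A. J. and Silverman, B. W. (1984). A cautionary example on the use of second-order methods for analyzing point patterns. *Biometrics* 40, 1089–1093.

Bedford, T. and van den Berg, J. (1997). A remark on the Van Lieshout and Baddeley $J$-function for point processes. *Adv. Appl. Probab.* 29, 19–25.

Daley, D. J. and Vere-Jones, D. (2008). *An Introduction to the Theory of Point Processes*, Vol. II, 2nd ed. Springer.

Ebner, B., Henze, N., Klatt, M. A. and Mecke, K. (2018). Goodness-of-fit tests for complete spatial randomness based on Minkowski functionals of binary images. *Electron. J. Stat.* 12. arXiv:1710.02333.

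Fend, C. and Redenbach, C. (2025). Goodness-of-fit tests for spatial point processes: A review. arXiv:2501.03732.

Ferrari, P. A., Fraiman, R., Grynberg, S. and Moreno, L. (2026). Identification of Poisson processes through a one-dimensional projection. arXiv:2611.30756.

Goldman, J. R. (1967). Stochastic point processes: limit theorems. *Ann. Math. Statist.* 38, 771–779.

Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quart. J. Math.* 19, 1–26.

Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley.

Lee, P. M. (1968). Some examples of infinitely divisible point processes. *Studia Sci. Math. Hungar.* 3, 219–224.

Matzinger, H. (1999). Reconstructing a three-color scenery by observing it along a simple random walk path. *Random Structures Algorithms* 15, 196–207.

McDonald, D. R. (1979). On local limit theorem for integer-valued random variables. *Theory Probab. Appl.* 24, 613–619.

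Moran, P. A. P. (1976). Another quasi-Poisson plane point process. *Z. Wahrsch. Verw. Gebiete* 33, 269–272.

Pabst, D., Klatt, M. A. and Mecke, K. (2026). Minkowski Correlation Functions (MCF): Long-range, robust shape descriptors for point patterns. arXiv:2611.27948.

Szász, D. (1970). Once more on the Poisson process. *Studia Sci. Math. Hungar.* 5, 441–444.
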